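# A Sharp Spectral Floor for Scalar Quantization of Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-precision matrix product stores each factor entry in a $b$-bit word and accumulates $K$ products of such words. Under independent dither, the smallest error is governed by the nuclear norm of the output. We remove the noise model and ask for the smallest error of any scalar scheme, with free choice of the inner basis, the number format of every coordinate, the clipping rule and the rounding algorithm. Consider Gaussian factors whose product has normalized singular values $\sigma_1\ge\dots\ge\sigma_K>0$. Above an explicit resolution threshold, we prove that the optimal mean squared error is, up to absolute constant factors,

$$
4^{-b}\,\mathcal S(\sigma),\qquad \mathcal S(\sigma)=\max_p\; e^{H(p)}\prod_{k=1}^K\sigma_k^{2\omega_k(p)} .
$$

Here $p$ ranges over decreasing probability vectors, $H$ is entropy, and the weights $\omega_k(p)$ are explicit. This invariant differs from both the nuclear-norm floor and Shannon's determinant. If one singular value is $\kappa$ times the others and $K+1$ is a power of two, the error grows as $\kappa^{2/\log_2(K+1)}$, compared with $\kappa^2$ for dither and $\kappa^{2/K}$ for unrestricted codes. The price of equal-length scalar words is therefore unbounded when both factors are quantized, although it is bounded when only one is. The optimum is attained up to a constant by one fixed number format, error feedback, and a symmetric indefinite factorization. Gram-matrix balancing can lose a power of $\kappa$.

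## 1 Introduction

Quantized matrix multiplication replaces $A\in\mathbb R^{m\times K}$ and $B\in\mathbb R^{K\times n}$ by matrices of short words. Each output entry is then a sum of $K$ products. We call the position $k$ in this sum a *lane*. A designer may change the gauge, $(A,B)\mapsto(AT,T^{-1}B)$, give each lane its own scale and format, and coordinate the rounding decisions. How small can the error be when all these choices are made optimally?

Sao, Miniskar, Valero-Lara, Teranishi and Seal [1] answered this question for independently dithered uniform grids. Their floor has order $4^{-b}\|AB\|_*^2/K$. Their Open Problem 4 asks which invariant takes over when clipping, correlated rounding or other codebooks are allowed. We solve the scalar case of that problem at high resolution.

For a probability vector $p_1\ge\dots\ge p_K\ge0$, let $F_p$ be the piecewise linear function on $[0,K]$ with $F_p(j)=p_1+\dots+p_j$. Put $H(p)=-\sum_k p_k\ln p_k$ and

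$$
\varphi_p(w)=\min_{0\le s\le (K-w)/2}\big[F_p(w+2s)-F_p(s)\big],\qquad \omega_k(p)=\varphi_p(k)-\varphi_p(k-1).
\tag{1}
$$

Let $D_b(\sigma)$ be the least mean squared error of a $b$-bit scalar scheme, as defined in Section 3, and let $\kappa=\sigma_1/\sigma_K$. We prove that

$$
c_1\,4^{-b}\mathcal S(\sigma)\le D_b(\sigma)\le c_2\,4^{-b}\mathcal S(\sigma),\qquad
\mathcal S(\sigma)=\max_p\;e^{H(p)}\prod_k\sigma_k^{2\omega_k(p)},
\tag{2}
$$

for absolute constants $c_1,c_2>0$, whenever

$$
b\ge 24\log_2(2K)\log_2(2K\kappa).
\tag{3}
$$

We call (2) the *spectral floor*. Like the nuclear-norm floor of [1], it describes the leading error. The threshold (3) is far above practical word lengths, and we have not optimized the constants.

A three-by-three instance shows the mechanism. For singular values $(a^2,1,1)$ with $a$ large, write

$$
a^2u_1v_1+u_2v_2+u_3v_3=(au_1-u_3)(av_1-v_2)+(au_1+u_2-u_3)\,v_2+u_3\,(av_1+v_3).
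$$

Rounding the first left factor causes an error $e$ of size $a2^{-b}$, which would move the output by about $a^22^{-b}$. If we subtract $e$ from the third left factor before rounding it, the large parts cancel and only $-e(v_2+v_3)$ remains. The second lane absorbs the error of the first right factor in the same way. Each remaining rounding moves the output by about $a2^{-b}$. The squared error is thus of order $\kappa4^{-b}$, where $\kappa=a^2$, while dither gives $\kappa^24^{-b}$.

Two helper lanes were needed, one for each factor. Together they carry two singular values of size about $a$. With more lanes the step can be repeated on both, so the number of lanes doubles at each stage. This doubling produces the logarithm in $\kappa^{2/\log_2(K+1)}$, and the lower bound shows that it cannot be avoided.

We make four contributions.

1. We prove the lower bound in (2) for every gauge, format and rounding rule (Theorem 4.1).
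2. We construct a gauge that realizes $\mathcal S$ from a geometric program (Theorem 5.1).
3. We attain the upper bound in (2) with one fixed format and one scale per lane (Theorem 6.1).
4. We evaluate the floor for outliers and power laws, and show that its gap to Shannon's bound is unbounded (Corollary 7.1).

Section 2 reviews earlier work, and Section 3 states the model. Section 4 proves the lower bound. Sections 5 and 6 give the construction, and Section 7 evaluates the floor.

**Relation to the known floors.** Table 1 places the result between the two earlier benchmarks. The function $\operatorname{lg}$ agrees with $\log_2$ at powers of two and is linear between them.

*Table 1. Leading error for three classes of quantizers.*

| Class | Order of $4^b\times$ error | Power of $\kappa$ for $\sigma=(\kappa,1,\dots,1)$ |
|---|---|---|
| Independent dither [1] | $(\sum_k\sigma_k)^2/K$ | $2$ |
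| All $b$-bit scalar schemes (this paper) | $\mathcal S(\sigma)$ | $2/\operatorname{lg}(K+1)$ |
| Unrestricted $Kb$-bit codes (water-filling; see [5, 16]) | $K(\prod_k\sigma_k)^{2/K}$ | $2/K$ |

## 2 Background and related work

The argument uses error feedback, entropy inequalities and eigenvalue interlacing, all of which are classical. The invariant $\mathcal S$, the inequality of Lemma 4.4 and the matching gauge are, to our knowledge, new.

### 2.1 Error feedback and one-sided quantization

Error feedback rounds coordinates in sequence and compensates each error in the later coordinates. It is Babai's nearest-plane algorithm [11], known in model compression as GPTQ [12].

When only one factor is quantized, feedback essentially closes the gap to vector quantization. The WaterSIC scheme, with entropy coding, is within about $0.25$ bit of the high-rate limit [5]. Keung et al. [6] reach the determinant bound for a fixed error metric by combining feedback with the geometric mean decomposition [13]. Li [7] determines the loss when that rotation is replaced by a random one.

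With two quantized factors, the gauge sets the ranges and the error metrics of both at once. Feedback for one factor works by making the lanes of the other factor correlated, and correlated lanes waste bits. Formula (2) resolves this tradeoff.

### 2.2 Standard facts

We use the following results.

- **(F1)** A perturbation of rank $r$ changes the number of singular values above any threshold by at most $r$. Also $\sum_i|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_*$ [14].
- **(F2)** If $d+1$ real numbers interlace the eigenvalues of a real symmetric $d\times d$ matrix, then that matrix is the trailing block of a real symmetric matrix with those $d+1$ eigenvalues [15].
- **(F3)** A random vector with second-moment matrix $N$ has differential entropy at most $\frac12\ln\det(2\pi eN)$ [19].

### 2.3 Relation to quantization methods

Ordentlich and Polyanskiy [4] determine coding limits for products of isotropic Gaussian matrices. Ang, Kim and Pilanci [8] optimize scalar point densities in a pairwise i.i.d. model. Sao et al. also study structured gauges [2] and coordinated rounding on fixed grids [3], and observe that coordination can beat dither. CAT [9] and WUSH [10] construct data-dependent transforms for joint weight and activation quantization. Our lower bound optimizes over transform, format and rounding together.

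Lemma 4.2 is a finite-resolution form of the classical loss from coding correlated coordinates separately [16]. The format in Section 6 is an ordinary compander [17]. The three-lane identity above resembles the high–low splitting of multiword arithmetic [18], except that its helper lanes also carry data of their own.

## 3 Quantizer model and second-moment identity

### 3.1 Scalar schemes

Let the rows of $A$ be i.i.d. $N(0,P_A)$ and, independently, let the columns of $B$ be i.i.d. $N(0,P_B)$, with $P_A,P_B\succ0$. Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $P_A^{1/2}P_B^{1/2}$. They are the limits of the nonzero singular values of $AB/\sqrt{mn}$. With $\Sigma=\operatorname{diag}(\sigma)$, we can write $(AB)_{ij}=u_i^\top\Sigma v_j$ for independent standard Gaussian vectors $u_i,v_j\in\mathbb R^K$.

**Definition 3.1 (Scalar scheme).** Let $u,v\sim N(0,I_K)$. A *$b$-bit scalar scheme* is a pair of random vectors $x,y\in\mathbb R^K$ such that $(u,x)$ is independent of $(v,y)$ and each $x_k$ and each $y_k$ takes at most $2^b$ values. Its error is
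$$D=\mathbb E\,(u^\top\Sigma v-x^\top y)^2 .$$
We write $D_b(\sigma)$ for the infimum of $D$.

Each lane has an arbitrary real alphabet, and each word may depend on the entire input vector. Shared randomness, including subtractive dither, is covered by conditioning on it. A row or block scale stored in $s$ bits is covered by replacing $b$ with $b+s$.

Optimizing the two quantized matrices jointly gains nothing in the limit.

**Proposition 3.2 (Joint optimization).** *Let $\mathrm{OPT}_{m,n}$ be the infimum of $\|AB-XY\|_F^2/(mn)$ over all $X\in\mathbb R^{m\times K}$ and $Y\in\mathbb R^{K\times n}$ with at most $2^b$ distinct values in each column of $X$ and each row of $Y$. Then $\mathrm{OPT}_{m,n}\to D_b(\sigma)$ almost surely as $m,n\to\infty$.*

*Proof.* Apply a fixed scheme independently to every $u_i$ and $v_j$. The resulting error is a polynomial in the empirical second moments of $(u_i,x_i)$ and $(v_j,y_j)$. The law of large numbers gives $\limsup\mathrm{OPT}_{m,n}\le D_b$.

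Conversely, the empirical law of the $u_i$ converges almost surely to $N(0,I_K)$ in the quadratic Wasserstein distance. Given the sample, we can therefore couple a uniform index $I$ with a Gaussian $u$ so that $\mathbb E\|u-u_I\|^2\to0$. Independently, couple $J$ with $v$. For any admissible $X,Y$, row $I$ of $X$ and column $J$ of $Y$ form a scalar scheme. The triangle inequality in $L^2$ gives $\sqrt{D_b}\le\sqrt{\mathrm{OPT}_{m,n}}+o(1)$. ∎

Outer rotations chosen independently of the data do not change the law of $AB$. Free data-dependent outer rotations must be excluded once the noise model is dropped, because they diagonalize $AB$ and one-bit words then represent it exactly.

### 3.2 Second-moment identity

Every scheme has an effective gauge, obtained by regression. Define

$$
T=\mathbb E\,ux^\top,\qquad T'=\mathbb E\,vy^\top,\qquad e=x-T^\top u,\qquad f=y-T'^\top v .
$$

Put $P=T^\top T$, $Q=T'^\top T'$, $N_A=\mathbb E\,ee^\top$, $N_B=\mathbb E\,ff^\top$ and $M=TT'^\top$.

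**Lemma 3.3 (Second-moment identity).** *Every scalar scheme satisfies*

$$
D=\|\Sigma-M\|_F^2+\operatorname{tr}(N_AQ)+\operatorname{tr}(N_BP)+\operatorname{tr}(N_AN_B).
\tag{4}
$$

*Proof.* Expand $x^\top y-u^\top\Sigma v=u^\top(M-\Sigma)v+e^\top T'^\top v+u^\top Tf+e^\top f$. The pair $(u,e)$ is independent of $(v,f)$, and $\mathbb E\,ue^\top=\mathbb E\,vf^\top=0$. The four terms are therefore orthogonal in $L^2$, and their second moments are the terms of (4). ∎

### 3.3 Elementary properties of the floor

We have $\varphi_p(0)=0$ and $\varphi_p(K)=1$. Replacing $(w,s)$ by $(w-1,s+\frac12)$ in (1) shows that $\varphi_p$ is nondecreasing. Hence $\omega(p)$ is a probability vector, and $\mathcal S$ is monotone and homogeneous of degree two. For uniform $p$ we get $\omega=p$, so

$$
K\Big(\prod_k\sigma_k\Big)^{2/K}\le\mathcal S(\sigma)\le K\sigma_1^2 .
\tag{5}
$$

Summation by parts gives

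$$
\ln\mathcal S(\sigma)=2\ln\sigma_K+\max_p\Big[H(p)+2\sum_{w<K}\varphi_p(w)\ln\frac{\sigma_w}{\sigma_{w+1}}\Big].
\tag{6}
$$

Each $\varphi_p(w)$ is a minimum of linear functions of $p$. Thus (6) is a concave maximization in $K$ variables.

## 4 A gauge-invariant spectral lower bound

**Theorem 4.1 (Spectral lower bound).** *Under (3), every $b$-bit scalar scheme satisfies*
$$D\ge\tfrac18e^{-15}\,4^{-b}\,\mathcal S(\sigma).$$

Let $t_k$ and $t'_k$ be the columns of $T$ and $T'$. Define the lane weights $d_k=\|t_k\|\|t'_k\|$, and order the lanes so that $d_1\ge\dots\ge d_K$. Set

$$
M_j=\sum_{k>j}t_kt_k'^\top ,\qquad 0\le j\le K .
$$

When $M=M_0$ is invertible, $M_j$ has rank $K-j$. We write $V_j$ for the product of its nonzero singular values, with $V_K=1$. A subscript $[j]$ denotes a leading $j\times j$ block.

The first two lemmas bound the error in terms of the numbers $d_kV_{k-1}/V_k$. The third bounds those numbers in terms of the spectrum alone.

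### 4.1 The cost of separate words

**Lemma 4.2.** *Let $z\sim N(0,\Pi)$ in $\mathbb R^j$, where $\Pi\succ0$ has unit diagonal. Suppose each coordinate of $x$ takes at most $2^b$ values, and $N=\mathbb E(x-z)(x-z)^\top$ has diagonal entries at most $\eta^2$. Then*

$$
\det N\ge(2\cdot4^b)^{-j}\,\frac{\det\Pi}{\det(\Pi+\eta^2I)} .
$$

*Proof.* Let $\tilde z=z+\eta g$ for an independent standard Gaussian $g$. Since $\mathbb E(\tilde z_k-x_k)^2\le2\eta^2$, fact (F3) gives $I(x_k;\tilde z_k)\ge\frac12\ln\frac1{2\eta^2}$. Hence

$$
H(x\mid\tilde z)\le\sum_k\big[H(x_k)-I(x_k;\tilde z_k)\big]\le\frac j2\ln(2\cdot4^b\eta^2).
$$

The conditional covariance of $z$ given $\tilde z$ is $\eta^2\Pi(\Pi+\eta^2I)^{-1}$. Therefore

$$
H(x\mid\tilde z)\ge I(x;z\mid\tilde z)\ge h(z\mid\tilde z)-h(z-x)\ge\frac12\ln\frac{\eta^{2j}\det\Pi}{\det(\Pi+\eta^2I)\det N}.
$$

Comparing the two displays proves the claim. ∎

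### 4.2 Excluding degenerate gauges

Lemma 4.2 weakens when $\Pi$ has eigenvalues below $\eta^2$. The gauge may depend on $b$, so we must show that an accurate scheme has no such eigenvalues.

**Lemma 4.3.** *Assume (3) and $D\le K\sigma_1^24^{-b}$. Then $\sigma_k/2\le\sigma_k(M)\le2\sigma_k$ for every $k$, and for every $j$,*

$$
\det(N_A)_{[j]}\ge4^{-(b+1)j}\prod_{k\le j}\|t_k\|^2,\qquad
\det(N_B)_{[j]}\ge4^{-(b+1)j}\prod_{k\le j}\|t'_k\|^2 .
\tag{7}
$$

*Proof.* Put $\eta^2=4K\kappa^24^{-b}$ and $\gamma=(32K\kappa^2)^{-4}$. Since $\log_2(3K/\gamma)\le22\log_2(2K\kappa)$, condition (3) gives

$$
2^b\ge4K\kappa^2\,(3K/\gamma)^{\log_2(2K)} .
\tag{8}
$$

In particular $\eta^2\le\gamma$ and $D\le\sigma_K^2/4$. The claim about singular values follows from (4).

Identity (4) also gives $Q^{1/2}N_AQ^{1/2}\preceq DI$. The eigenvalues of $Q^{1/2}PQ^{1/2}$ are $\sigma_k(M)^2\ge\sigma_K^2/4$. Hence $N_A\preceq\eta^2P$.

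Let $\bar P$ and $\bar Q$ be $P$ and $Q$ normalized to have unit diagonal. Apply Lemma 4.2 to $x_k/\|t_k\|$ and $z_k=t_k^\top u/\|t_k\|$ for $k\le j$. This gives

$$
\eta^{2j}\det\bar P_{[j]}\ \ge\ \frac{\det(N_A)_{[j]}}{\prod_{k\le j}\|t_k\|^2}\ \ge\ (2\cdot4^b)^{-j}\frac{\det\bar P_{[j]}}{\det(\bar P_{[j]}+\eta^2I)} .
\tag{9}
$$

Comparing the outer terms, we get $\det(\bar P_{[j]}+\eta^2I)\ge(8K\kappa^2)^{-j}$.

It follows that fewer than $j/4$ eigenvalues of $\bar P_{[j]}$ are at most $\gamma$. Otherwise, since its trace is $j$, that determinant would be at most $(2\gamma)^{j/4}2^j<(8K\kappa^2)^{-j}$. The same holds for $\bar Q_{[j]}$.

Let $E$ and $E'$ be the spectral projections of these two blocks onto their eigenvalues above $\gamma$, and let $\Delta=\operatorname{diag}(d_1,\dots,d_j)$. The matrix $E\Delta E'$ differs from $\Delta$ by rank less than $j/2$. In operator norm, therefore,

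$$
\gamma\,d_{\lceil j/2\rceil}\le\gamma\|E\Delta E'\|\le\big\|\bar P_{[j]}^{1/2}\Delta\bar Q_{[j]}^{1/2}\big\|=\|M-M_j\|\le2\sigma_1+Kd_{j+1},
$$

where $d_k=0$ for $k>K$. Taking $j=\min(2i,K)$ gives $d_i+\sigma_1\le(3K/\gamma)(d_{2i}+\sigma_1)$. Iteration yields $d_1\le(3K/\gamma)^{\log_2(2K)}\sigma_1$.

Finally, $\sigma_K/2\le\sigma_K(M)\le\lambda_{\min}(\bar P)^{1/2}\,d_1\sqrt K$. With (8), this gives $\lambda_{\min}(\bar P)\ge\eta^2$. The last fraction in (9) is then at least $2^{-j}$, which proves the first part of (7). The second is symmetric. ∎

### 4.3 An inequality for rank-one decompositions

Fix a magnitude $\tau$ and remove the lanes in order. The number of singular values above $\tau$ starts at some value $w$ and moves by at most one per lane. If it rises for $s$ steps, it needs $w+s$ further steps to reach zero. This is the origin of the interval $[s,w+2s]$ in (1).

**Lemma 4.4.** *For every invertible $M=\sum_{k=1}^Kt_kt_k'^\top$ with $d_1\ge\dots\ge d_K$, and every decreasing probability vector $p$,*

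$$
\prod_k\Big(d_k\frac{V_{k-1}}{V_k}\Big)^{p_k}\ge e^{-15}\prod_k\sigma_k(M)^{2\omega_k(p)} .
$$

*Proof.* Both sides are homogeneous of degree two. We may thus assume that all $d_k$, and all nonzero singular values of all $M_j$, are at least one. Write $\int$ for $\int_1^\infty(\cdot)\,d\tau/\tau$.

Let $w_j(\tau)$ count the singular values of $M_j$ above $\tau$, and put $w=w_0$. Define

$$
a(\tau)=\#\{k:d_k>\tau\},\qquad \rho(\tau)=\frac1\tau\sum_{k>a}d_k,\qquad \mu(\tau)=a+\rho=\sum_k\min\Big(1,\frac{d_k}\tau\Big).
$$

Then

$$
\sum_{k\le j}\ln\Big(d_k\frac{V_{k-1}}{V_k}\Big)=\int G_j,\qquad G_j=\min(a,j)+w-w_j .
\tag{10}
$$

We record three estimates.

(a) The matrix $M_j$ is the sum of a matrix of rank at most $(a-j)_+$ and a matrix of nuclear norm at most $\tau\rho$. Hence $w_j\le(a-j)_++\rho$, and in particular $w\le\mu$.

(b) The function $\mu$ decreases continuously from $K$ to $0$, with $\tau\mu'=-\rho$ except at finitely many points. Hence $\int\rho=K$, and $\int\rho\,\mathbf 1\{\mu\le y\}\le y$ for $y\ge0$.

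(c) Let $\chi_k=|w_{k-1}-w_k|\,\mathbf 1\{\tau\ge d_k\}$. By (F1), $\int_0^\infty|w_{k-1}-w_k|\,d\tau\le d_k$, so $\int\chi_k\le1$. Since $|w_{k-1}-w_k|\le1$, we also have $G_j\ge-\sum_{k\le j}\chi_k$.

At each $\tau$ choose $\theta=\min(K,a+2\rho)$ and $s=(\theta-w)/2$. Then $w\le\mu\le\theta\le K$, so $s$ is feasible in (1). Put $L_j=2[\min(\theta,j)-\min(s,j)]$. We claim that

$$
G_j\ge L_j-3\rho\,\mathbf 1\{\mu\le3j\}-\sum_{k\le j}\chi_k-\frac{5j\rho}K .
\tag{11}
$$

*Case 1: $j\le a$.* By (F1), $G_j\ge0$. By (a), $G_j\ge2j+w-\mu\ge2j-2s$. Thus $G_j\ge\max(0,2j-2s)=L_j$.

*Case 2: $j>a$ and $\rho\le2j$.* Here $\mu\le3j$. By (a), $G_j\ge a+w-\rho$. On the other hand, $L_j\le2(\theta-s)=\theta+w\le a+2\rho+w$. The difference is at most $3\rho$.

*Case 3: $j>a$ and $\rho>2j$.* If $\theta=a+2\rho$, then $2s\ge\rho>2j$ and $L_j=0$. Otherwise $K<a+2\rho<5\rho/2$, so $L_j\le2j\le5j\rho/K$. In both situations (c) gives (11).

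By (b) and (c), the three error terms in (11) integrate to at most $9j+j+5j=15j$.

Multiply (10) by $p_j-p_{j+1}\ge0$, with $p_{K+1}=0$, and sum over $j$. We use $\sum_j(p_j-p_{j+1})\min(y,j)=F_p(y)$, which at $y=K$ gives $\sum_jj(p_j-p_{j+1})=1$. The result is

$$
\sum_kp_k\ln\Big(d_k\frac{V_{k-1}}{V_k}\Big)\ge2\int\big[F_p(w+2s)-F_p(s)\big]-15\ge2\int\varphi_p(w)-15 .
$$

The last integral equals $\sum_k\omega_k(p)\ln\sigma_k(M)$. ∎

### 4.4 Proof of Theorem 4.1

By (5), we may assume $D\le K\sigma_1^24^{-b}$, so Lemma 4.3 applies.

Factor $Q=L^\top\operatorname{diag}(\pi)L$ with $L$ unit lower triangular. Then $\prod_{k>j}\pi_k$ is the determinant of the trailing block of $Q$ on the indices $k>j$. Put $\nu_k=(LN_AL^\top)_{kk}$, so that $\operatorname{tr}(N_AQ)=\sum_k\pi_k\nu_k$.

Hadamard's inequality gives $\prod_{k\le j}\nu_k\ge\det(N_A)_{[j]}$. Insert (7), raise to the power $p_j-p_{j+1}$, and multiply over $j$. The weighted arithmetic–geometric mean inequality then gives

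$$
\operatorname{tr}(N_AQ)\ge e^{H(p)}\prod_k(\pi_k\nu_k)^{p_k}\ge4^{-b-1}e^{H(p)}\prod_k\big(\pi_k\|t_k\|^2\big)^{p_k}.
$$

The same argument bounds $\operatorname{tr}(N_BP)$, using $t'_k$ and the pivots $\pi'_k$ of $P$. Since $V_j^2=\prod_{k>j}\pi_k\pi'_k$, we have $\sqrt{\pi_k\pi_k'}=V_{k-1}/V_k$. By (4), $D$ is at least twice the geometric mean of the two traces, so

$$
D\ge\tfrac12\,4^{-b}e^{H(p)}\prod_k\Big(d_k\frac{V_{k-1}}{V_k}\Big)^{p_k}.
\tag{12}
$$

Apply Lemma 4.4, use $\sigma_k(M)\ge\sigma_k/2$, and maximize over $p$. ∎

The word length enters only through $H(x_k),H(y_k)\le b\ln2$. The theorem therefore also covers separate entropy coding of each lane at rate $b$.

## 5 Constructing the gauge

We now reverse the argument. We first prescribe the singular values of the partial sums $M_j$ and then realize them by symmetric matrices. Symmetry gives the two factors the same error. Alternating eigenvalue signs allow the number of large singular values to rise when a lane is removed.

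**Theorem 5.1 (Indefinite gauge).** *There are an invertible lower triangular matrix $T=[t_1,\dots,t_K]$ and signs $\epsilon_k\in\{\pm1\}$ such that $M=T\operatorname{diag}(\epsilon)T^\top$ has singular values $\sigma$ and*

$$
\sum_k\|t_k\|^2\,T_{kk}^2\le2\,\mathcal S(\sigma).
\tag{13}
$$

### 5.1 Scheduling the singular values

**Lemma 5.2.** *There are positive numbers $\lambda_{k,1}\ge\dots\ge\lambda_{k,K-k}$, for $0\le k<K$, with $\lambda_{0,i}=\sigma_i$ and*

$$
\lambda_{k-1,i+1}\le\lambda_{k,i}\le\lambda_{k-1,\max(i-1,1)},
\tag{14}
$$

*such that, writing $V_k=\prod_i\lambda_{k,i}$ and $V_K=1$,*

$$
\sum_{k=1}^K\lambda_{k-1,1}\frac{V_{k-1}}{V_k}\le\mathcal S(\sigma).
\tag{15}
$$

*Proof.* Rescale so that $\sigma_K=1$, and put $\delta_w=\ln(\sigma_w/\sigma_{w+1})$ for $1\le w<K$.

A *path* is a sequence of nonnegative integers $h_0,\dots,h_K$ that has steps in $\{-1,0,1\}$, ends at zero, and stays at zero once it arrives there. Its load on lane $k$ is

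$$
\ell_k(h)=\mathbf 1\{h_{k-1}>0\}+h_{k-1}-h_k .
$$

Before absorption, up, level and down steps have loads $0$, $1$ and $2$. Afterwards the load is zero.

Let $\xi$ be a nonnegative measure that gives mass $\delta_w$ to the paths starting at $w$, for $1\le w<K$, and no mass to other paths. Define $\ln\lambda_{k,i}=\xi\{h:h_k\ge i\}$. Then $\lambda_{0,i}=\sigma_i$, and the rules for paths give (14). The $k$th term of (15) equals $\exp\int\ell_k\,d\xi$.

The identity $\ln\sum_ke^{y_k}=\max_p[H(p)+\langle p,y\rangle]$ and the minimax theorem give

$$
\min_\xi\ \ln\sum_k\exp\!\int\ell_k\,d\xi=\max_p\Big[H(p)+\sum_w\delta_w\min_{h_0=w}\langle p,\ell(h)\rangle\Big].
\tag{16}
$$

Here $p$ ranges over all probability vectors, not only decreasing ones.

Fix such a $p$. Let $F$ interpolate its partial sums, and let $\hat F$ be the least concave majorant of $F$. The increments $\hat p$ of $\hat F$ are decreasing. They are block averages of $p$, so $H(\hat p)\ge H(p)$. By (6) and (16), it suffices to find, for each $w$, a path from $w$ with $\langle p,\ell(h)\rangle\le2\varphi_{\hat p}(w)$.

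The function $s\mapsto\hat F(w+2s)-\hat F(s)$ is concave on every interval where $\hat F$ is linear. It therefore has a minimizer of one of two kinds.

*The minimizer $s$ is an integer with $\hat F(s)=F(s)$.* Take $s$ steps up and then $w+s$ steps down. The cost is $2[F(w+2s)-F(s)]\le2\varphi_{\hat p}(w)$.

*The minimizer is $s=(K-w)/2$.* Step up at the $\lfloor s\rfloor$ lanes with the largest $p_k$. If $s$ is not an integer, take a level step at the next largest. Step down at all other lanes. This walk ends at zero. Stop it at its first visit to zero, which can only reduce its loads.

The cost of this path is at most $2[1-F^\downarrow(s)]$, where $F^\downarrow$ interpolates the partial sums of $p$ sorted in decreasing order. Since $F^\downarrow$ is a concave majorant of $F$, we have $F^\downarrow\ge\hat F$. The cost is again at most $2\varphi_{\hat p}(w)$. ∎

Minimizing the left side of (15) over decreasing rows subject to (14) is a geometric program in $K(K-1)/2$ variables. A suitable array can thus be found by convex optimization, without enumerating paths.

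### 5.2 Proof of Theorem 5.1

Attach to row $k$ of the array the signed reciprocals $\zeta_{k,i}=(-1)^{K-k-i}/\lambda_{k,i}$. We check that consecutive rows interlace.

For $i\ge2$, the numbers $\zeta_{k-1,i-1}$ and $\zeta_{k-1,i+1}$ have the sign of $\zeta_{k,i}$ and are neighbors in the sorted row $k-1$. By (14), $\zeta_{k,i}$ lies between them. The remaining gap of row $k-1$ lies between $\zeta_{k-1,1}$ and $\zeta_{k-1,2}$ and contains zero. By (14), $\zeta_{k,1}$ lies between zero and $\zeta_{k-1,2}$. Thus each gap receives one entry.

Starting from the last row, (F2) gives symmetric matrices $Z_{K-1},\dots,Z_0$ with these eigenvalues, each the trailing block of the next. Let $M_k$ be $Z_k^{-1}$ padded with $k$ leading zero rows and columns, and let $M_K=0$. The nonzero singular values of $M_k$ are the $\lambda_{k,i}$.

The block inverse formula gives $M_{k-1}-M_k=\epsilon_kt_kt_k^\top$, where $t_k$ vanishes in its first $k-1$ coordinates. With $\det Z_K=1$, it also gives

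$$
T_{kk}^2=\left|\frac{\det Z_k}{\det Z_{k-1}}\right|=\frac{V_{k-1}}{V_k}.
$$

Moreover, $\|t_k\|^2\le\|M_{k-1}\|+\|M_k\|\le2\lambda_{k-1,1}$. Set $M=M_0$ and apply (15). ∎

## 6 Achievability with a fixed number format

One format suffices for all lanes. Let $q=2^{b-1}$, and take the $2q-1$ levels $j/(q-|j|)$ for integers $|j|<q$. Write $\operatorname{rd}$ for rounding toward zero onto these levels. They are equally spaced in the variable $z/(1+|z|)$, so

$$
|\operatorname{rd}(z)-z|\le2^{1-b}(1+|z|)^2\qquad\text{for every }z\in\mathbb R .
\tag{17}
$$

**Theorem 6.1 (Constant-factor achievability).** *If $2^b\ge648K\kappa^2$, which holds under (3), then $D_b(\sigma)\le c_2\,4^{-b}\mathcal S(\sigma)$ for an absolute constant $c_2$. The scheme uses the format above with one scale per lane. Given the gauge, it encodes each vector deterministically in $O(K^2)$ arithmetic operations.*

*Proof.* Take $M$, $T$ and $\epsilon$ from Theorem 5.1. After orthogonal changes of $u$ and $v$, the target is $u^\top Mv$. Put $R=T\operatorname{diag}(\epsilon)$, so that $R$ is lower triangular and $R^{-1}=T^\top M^{-1}$. Let $z=T^\top u$ and $g_k=z_k/\|t_k\|$. Each $g_k$ is a standard Gaussian.

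*Encoder.* If $\max_k|g_k|>2^{b/4}$, output $x=0$. Otherwise, for $k=1,\dots,K$, set

$$
\tilde z_k=z_k-\frac1{R_{kk}}\sum_{j<k}R_{kj}(x_j-z_j),\qquad x_k=\|t_k\|\operatorname{rd}\big(\tilde z_k/\|t_k\|\big).
$$

In both cases define $r=R(x-z)$, so that $x=T^\top(u+M^{-1}r)$.

*Stability of the feedback.* Suppose $\max_k|g_k|\le2^{b/4}$. Then $r_k=R_{kk}(x_k-\tilde z_k)$. Let $r^{<k}$ be $r$ with the coordinates $k,\dots,K$ set to zero. Triangularity gives

$$
\tilde z_k-z_k=(R^{-1}r^{<k})_k=t_k^\top M^{-1}r^{<k}.
$$

If $\|r^{<k}\|\le\sigma_K$, it follows that $|\tilde z_k-z_k|\le\|t_k\|$. Then (17) gives

$$
|r_k|\le2^{1-b}(2+|g_k|)^2\,\|t_k\|\,|T_{kk}| .
\tag{18}
$$

We have $(2+|g_k|)^2\le9\cdot2^{b/2}$. By (13) and (5), the squares of the right sides of (18) sum to at most $648K\sigma_1^22^{-b}\le\sigma_K^2$. Induction therefore establishes (18) for every $k$.

*Size of the residual.* By (18) and (13), this event contributes at most $8\,\mathbb E(2+|g_1|)^4\,4^{-b}\mathcal S$ to $\mathbb E\|r\|^2$.

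The complementary event has probability at most $2K\exp(-2^{b/2}/2)$, and on it $r=-Mu$. By Cauchy–Schwarz it contributes at most

$$
\sqrt6\,K^{3/2}\sigma_1^2\exp(-2^{b/2}/4)=O(\sigma_K^24^{-b}),
$$

because $K^{3/2}\kappa^2\le2^{3b/2}$. Since $\mathcal S\ge\sigma_K^2$, we conclude that $\mathbb E\|r\|^2=O(4^{-b}\mathcal S)$.

*Product error.* Encode $v$ in the same way, with residual $r'$, and multiply lane $k$ by $\epsilon_k$ to obtain $y$. Since $M$ is symmetric,

$$
x^\top y-u^\top Mv=r^\top v+u^\top r'+r^\top M^{-1}r' .
$$

Independence gives $D\le6\,\mathbb E\|r\|^2+3(\mathbb E\|r\|^2)^2/\sigma_K^2$. Both terms are $O(4^{-b}\mathcal S)$, because $4^{-b}\mathcal S\le\sigma_K^2$. ∎

Theorems 4.1 and 6.1 together prove (2).

## 7 Evaluating the floor

Write $\mathrm{GM}=(\prod_k\sigma_k)^{1/K}$. Recall that $\operatorname{lg}(2^hy)=h+y-1$ for integers $h\ge0$ and $1\le y\le2$.

**Corollary 7.1.**

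*(a) Outliers. If $r\ge1$ singular values equal $\kappa$ and the others equal one, then*
$$r\,\kappa^{2/\operatorname{lg}(1+K/r)}\le\mathcal S\le K\,\kappa^{2/\operatorname{lg}(1+K/r)} .$$

*(b) Power laws. If $\sigma_k=k^{-\alpha}$ with $\alpha\ge0$, then $K^{1-2\alpha}\le\mathcal S\le e^{7\alpha}K^{1-2\alpha}$.*

*(c) Spread. For every spectrum,*
$$\mathcal S\ge\tfrac12K\,\mathrm{GM}^2\exp\Big(\frac1{2K}\sum_k\Big|\ln\frac{\sigma_k}{\mathrm{GM}}\Big|\Big).$$

*Proof.* (a) Here $\mathcal S=\max_pe^{H(p)}\kappa^{2\varphi_p(r)}$. Let $Y=1+K/r$.

For the lower bound choose $F_p(x)=\operatorname{lg}(1+x/r)/\operatorname{lg}Y$. This function is concave and has integer breakpoints. Since $\operatorname{lg}(2y)=\operatorname{lg}y+1$, we have $F_p(r+2s)-F_p(s)=1/\operatorname{lg}Y$ for every $s$. Also $e^{H(p)}\ge1/p_1\ge r$.

For the upper bound take any $p$ and put $G(y)=F_p(r(y-1))$. By (1), $G(2y)\ge G(y)+\varphi_p(r)$ for $1\le y\le Y/2$. Write $Y=2^hy_0$ with $h\ge1$ and $1\le y_0<2$. Concavity gives $G(y_0)\ge(y_0-1)G(2)\ge(y_0-1)\varphi_p(r)$. Hence $1=G(Y)\ge\varphi_p(r)\operatorname{lg}Y$. Finally, $e^{H(p)}\le K$.

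(b) The lower bound follows from (5). For $3w\le K$, the choice $s=w$ gives $\varphi_p(w)\le2wp_w$. For larger $w$ use $\varphi_p(w)\le1$. Thus $\sum_{w<K}\varphi_p(w)\ln(1+1/w)\le2+\ln3$, and (6) gives the upper bound.

(c) Let $j$ singular values exceed $\mathrm{GM}$. Put $p_k=2/(K+j)$ for $k\le j$ and $p_k=1/(K+j)$ otherwise. Since $p_1\le2p_K$, the expression minimized in (1) is nondecreasing in $s$, so $\omega=p$. Now use $e^{H(p)}\ge K/2$ and $\sum_{k\le j}\ln(\sigma_k/\mathrm{GM})=\frac12\sum_k|\ln(\sigma_k/\mathrm{GM})|$. ∎

For a power law, scalar words are thus within $O(1+\alpha)$ bits of Shannon's bound in every dimension. When $\alpha>1$, the nuclear-norm floor exceeds their optimal error by a factor of order $K^{2\alpha-2}$.

In the other direction, part (c) shows that scalar words lose at least a quarter of the mean absolute deviation of $\log_2\sigma_k$, in bits, up to an additive constant. The loss comes from using words of equal length. If lanes may have arbitrary lengths with mean $b$, classical bit allocation in the singular basis recovers the determinant up to a constant [16].

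**Remark 7.2 (Balancing is not optimal).** The gauges that attain the nuclear-norm floor balance the Gram matrices [1]. Suppose that (3) holds and that a scheme with $D\le K\sigma_1^24^{-b}$ has $P=Q$. The eigenvalues of $P$ are then the singular values of $M$, so $d_1\ge\sigma_1/(2K)$ and $V_0/V_1\ge\sigma_K/2$. Inequality (12) with $p=(1,0,\dots,0)$ gives

$$
D\ge4^{-b}\,\frac{\sigma_1\sigma_K}{8K}.
$$

For one outlier and fixed $K\ge4$, this exceeds the optimum by a positive power of $\kappa$, whatever format and rounding rule are used.

## 8 Open problems

The remaining questions concern the boundary of the model.

**Open Problem 1 (Short words).** How far can the threshold (3) be lowered? What replaces $\mathcal S$ when the smallest singular values fall below the noise level and their lanes become free?

**Open Problem 2 (Block quantizers).** Suppose each group of $g$ lanes shares an arbitrary $gb$-bit codebook, as in lattice schemes. Which invariant interpolates between $\mathcal S$ at $g=1$ and the determinant at $g=K$?

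**Open Problem 3 (Unequal factors).** Determine the floor when the two factors have different word lengths. The symmetry used in Section 5 is then unavailable.

## 9 Conclusion

At high resolution, the error of optimal scalar quantization of a Gaussian matrix product is $4^{-b}\mathcal S(\sigma)$ up to absolute constants. The lower bound needs no noise model and holds for all gauges, formats and rounding rules. A symmetric indefinite gauge with error feedback attains it.

The nuclear norm describes independent rounding, and the determinant describes unrestricted coding. The best $K$-term accumulation of equal-length words can be arbitrarily far from both, and its error is determined up to constants by one concave program in the output singular values.
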